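\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Lo}{\Lambda_0^\circ}
\newcommand{\CP}{\overset{\mathrm{P}}{\rightarrow}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\bf\large Large sample theory for the pseudo full likelihood estimator in
case-control family studies - a stability approach}

\vspace*{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Summary}
Gorfine, Zucker and Hsu proposed a pseudo full likelihood estimator for the
shared frailty model in matched case-control family studies, and showed that it
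is consistent and asymptotically normal. We give a short, self-contained proof of
this theorem. The two stages of the baseline hazard estimator are written as one
fixed point equation, whose stability is controlled by a Nelson-Aalen estimator
and needs no lower bound on the risk sets. The law of large numbers is then
required only at fixed parameter values. One deterministic expansion yields both
a unique consistent root and its limiting distribution. Several of the original
assumptions turn out to be unnecessary.

\section*{Keywords}
Case-control family study; Gronwall's inequality; Pseudo-likelihood; Shared
frailty; Volterra equation

\section{Introduction}
A case-control family study samples diseased and disease-free individuals, called
probands, and records ages at onset and risk factors for them and for their
relatives. A shared frailty model is a natural description of the dependence
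within families. Estimation of its baseline hazard is awkward, however. A
relative's hazard at age $t$, given the proband's data, involves the cumulative
hazard at the proband's age, and that age may exceed $t$. The estimators of Shih
and Chatterjee (2002) and Hsu et al.\ (2004) therefore require iteration.

Gorfine, Zucker and Hsu (2007; published 2009), hereafter GZH, avoided the
iteration by estimating the hazard in two stages. At age $t$, the first stage uses
only the families whose proband is younger than $t$. The second stage uses all
families, and takes any future values it needs from the first. Their main theorem
is that the resulting estimator of the regression and frailty parameters is
consistent and asymptotically normal. Our references to GZH are to the 2007
version.

Their proof, the only one known to us, builds on the prospective theory of Zucker
(2005) and Zucker et al.\ (2008). That theory interpolates the hazard estimator,
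shows that it lies in a compact set of functions, and proves a uniform law of
large numbers on that set. Because the first-stage risk set is empty near age
zero, GZH apply it to auxiliary estimators started at $\epsilon>0$ and then let
$\epsilon$ tend to zero. For normality they solve the linearized equations of both
stages by product integrals and remove the cutoff a second time.

None of these steps is needed here. We substitute the nonrandom limit into the
sample equation and bound the estimation error by the residual. The same bound
controls the inverse of the linearized equation, so that this inverse never has
to be computed.

The ingredients have precedents. The closest is Dabrowska (2006), who studied the
recursive estimator of Bagdonavi\v{c}ius and Nikulin (1999) in univariate
transformation models by writing it as an integral against the Nelson-Aalen
estimator and applying Gronwall's inequality. We borrow this device, and show that
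it also handles two coupled stages and a vanishing risk set. Deducing convergence
from stability and a small residual is a standard principle of numerical analysis
(Lax and Richtmyer, 1956), as is the use of pointwise convergent operators
(Anselone, 1971). The maps $\Xi_n$ and $\Xi$ below are two-stage versions of those
in GZH. Like GZH, we bound inverse risk sets by a binomial calculation in the
manner of Keiding and Gill (1990).

Sections 2 and 3 describe the model and the estimator. Section 4 states the
theorem and outlines the argument, and Section 5 is a brief discussion. The
Appendix lists the technical conditions, including those that GZH use implicitly,
and gives the complete proof.

\section{Notation and model formulation}
There are $n$ i.i.d.\ matched sets. Set $r$ consists of case family $r$ and
control family $n+r$, whose probands have the same age. Family $i$ contains a
proband, $j=0$, and relatives $j=1,\ldots,m_i$, where $1\le m_i\le m$. For
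individual $ij$ we observe a follow-up time $T_{ij}$, a failure indicator
$\delta_{ij}$ and a covariate vector $Z_{ij}\in\mathbb{R}^p$. The family has an
unobserved frailty $\omega_i>0$ with population density $f(w;\theta)$, independent
of the covariates. Given the frailties and covariates, individuals fail
independently, with hazards
$$
\omega_i\lambda_0(t)\exp(\beta^TZ_{ij}),
$$
and censoring is independent and noninformative. Put $\gamma=(\beta^T,\theta)^T$
and $\Lambda_0(t)=\int_0^t\lambda_0(s)ds$. A superscript $\circ$ marks true
values. The basic assumptions are these.
\begin{enumerate}
\item The covariates are bounded, all follow-up times lie in a finite interval
$[0,\tau]$, and $\Lo(\tau)<\infty$.
\item The parameter set $\cG\subset\mathbb{R}^{p+1}$ is compact and has
$\gamma^\circ$ in its interior.
\end{enumerate}
Hence $\nu^{-1}\le\exp(\beta^TZ_{ij})\le\nu$ for some constant $\nu$. The frailty
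distribution enters through
$$
\phi_q(h)=\int_0^\infty w^qe^{-hw}f(w;\theta)dw,\qquad
\psi_q(h)=\frac{\phi_{q+1}(h)}{\phi_q(h)},
$$
where the dependence on $\theta$ is suppressed.

\subsection{The contribution of the probands}
Let $H_{i0}=e^{\beta^TZ_{i0}}\Lambda_0(T_{i0})$ and
$\kappa_i=e^{\beta^TZ_{i0}}\psi_0(H_{i0})$. In the matched design, given the common
age and the two covariate vectors of the probands in set $r$, the probability that
the observed one belongs to the case is $\kappa_r/(\kappa_r+\kappa_{n+r})$
(Prentice and Breslow, 1978). The conditional log-likelihood is thus
$$
l^{(1)}=\sum_{r=1}^n\log\frac{\kappa_r}{\kappa_r+\kappa_{n+r}}.
$$

\subsection{The contribution of the relatives}
For $j\ge1$ let $N_{ij}(t)=\delta_{ij}I(T_{ij}\le t)$, and put
$$
d_i(t)=\delta_{i0}+\sum_{j\ge1}N_{ij}(t),\qquad
H_i(t)=H_{i0}+\sum_{j\ge1}e^{\beta^TZ_{ij}}\Lambda_0(T_{ij}\wedge t).
$$
Let $\cF_t$ be generated by the proband data, the family sizes, all covariates, and
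the relatives' history through time $t$. By Bayes' rule, the density of $\omega_i$
given $\cF_t$ is proportional to $w^{d_i(t)}e^{-wH_i(t)}f(w;\theta)$. Therefore
$N_{ij}$ has $\cF_t$-intensity
\begin{equation}\label{inten}
I(T_{ij}\ge t)\,e^{\beta^TZ_{ij}}\psi_{d_i(t-)}(H_i(t))\,\lambda_0(t);
\end{equation}
compare Parner (1998). Apart from terms free of $\gamma$, the log-likelihood of the
relatives given the probands is
$$
l^{(2)}=\sum_{i=1}^{2n}\Big\{\sum_{j\ge1}\delta_{ij}\beta^TZ_{ij}
+\log\phi_{d_i(\tau)}(H_i(\tau))-\log\phi_{\delta_{i0}}(H_{i0})\Big\}.
$$
The score is $U(\gamma,\Lambda_0)=n^{-1}\partial(l^{(1)}+l^{(2)})/\partial\gamma$,
with $\Lambda_0$ held fixed in the differentiation.

\section{The estimation procedure}
We describe the two stages, $k=1,2$, together. Let $\DD$ be the space of pairs
$x=(x_1,x_2)$ of right-continuous functions on $[0,\tau]$ with left limits, under
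the supremum norm $\|\cdot\|$. The component $x_k$ is a candidate for the stage $k$
estimator. Write $z=(\gamma,x)$, $U(z)=U(\gamma,x_2)$, $x^\circ=(\Lo,\Lo)$ and
$z^\circ=(\gamma^\circ,x^\circ)$. The risk sets are
$$
\cR_2(s)=\{ij: j\ge1,\ T_{ij}\ge s\},\qquad
\cR_1(s)=\{ij\in\cR_2(s):T_{i0}<s\}.
$$
A relative $ij\in\cR_k(s)$ receives the weight
$$
g_{kij}(s;z)=e^{\beta^TZ_{ij}}\psi_{d_i(s-)}(h^+\wedge h_{max}),\qquad
h=\sum_{l=0}^{m_i}e^{\beta^TZ_{il}}X_{il},
$$
where
$$
X_{il}=\begin{cases}
x_k(T_{il})&\mbox{if }T_{il}<s,\\
x_k(s-)&\mbox{if }T_{il}\ge s\mbox{ and }l\ge1,\\
x_1(T_{i0})&\mbox{if }T_{il}\ge s\mbox{ and }l=0.
\end{cases}
$$
The last case occurs only for $k=2$. The positive part $h^+$ serves only to define
the weights on all of $\DD$. The constant $h_{max}$ is a known bound, large enough
for the truncation to be inactive near the truth. Counting the proband, this means
$h_{max}>(m+1)\nu\Lo(\tau)$.

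The GZH estimators
$\hat x(\gamma)=(\tilde\Lambda_0(\cdot,\gamma),\hat\Lambda_0(\cdot,\gamma))$ form
the solution of
\begin{equation}\label{fix}
x=\Xi_n(\gamma,x),\qquad
\Xi_{nk}(z)(t)=\int_0^t\frac{\sum_{ij\in\cR_k(s)}dN_{ij}(s)}
{\sum_{ij\in\cR_k(s)}g_{kij}(s;z)},
\end{equation}
with $0/0=0$. It is computed one jump at a time, first for $k=1$ and then for
$k=2$. The estimator $\hat\gamma$ is a root of
$\hat U(\gamma)=U(\gamma,\hat\Lambda_0(\cdot,\gamma))$.

\section{Asymptotic properties}
Four further conditions are stated in Section 6.1. Assumption 3 concerns the
smoothness of the frailty family, Assumptions 4 and 6 the size of the first-stage
risk set, and Assumption 5 the invertibility of the matrix $D$ below.

\begin{theo}
Claims A and B hold under Assumptions 1--4, Claim C under Assumptions 1--5, and
Claim D under Assumptions 1--6.
\begin{description}
\item[Claim A.] The estimators $\tilde\Lambda_0(t,\gamma)$ and
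$\hat\Lambda_0(t,\gamma)$ converge in probability, uniformly on
$[0,\tau]\times\cG$, to continuous nonrandom limits. Both limits equal $\Lo(t)$ at
$\gamma=\gamma^\circ$.
\item[Claim B.] The function $\hat U$ converges in probability, uniformly on $\cG$,
to a nonrandom limit that vanishes at $\gamma^\circ$. Its Jacobian at
$\gamma^\circ$ converges in probability to a nonrandom matrix $D$.
\item[Claim C.] There is a fixed ball about $\gamma^\circ$ in which, with
probability tending to one, $\hat U$ has exactly one root $\hat\gamma$. Moreover,
$\hat\gamma\CP\gamma^\circ$.
\item[Claim D.] The vector $\sqrt n(\hat\gamma-\gamma^\circ)$ and the process
$\sqrt n\{\hat\Lambda_0(\cdot,\hat\gamma)-\Lo\}$ converge weakly, jointly and in the
supremum norm, to a mean-zero Gaussian limit.
\end{description}
\end{theo}

The proof is organized around the residual $e_n(z)=x-\Xi_n(z)$ of equation
(\ref{fix}). Gronwall's inequality shows that, with probability tending to one,
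\begin{equation}\label{stab}
\|\hat x(\gamma)-x\|\le C\|e_n(\gamma,x)\|\qquad\mbox{for all }\gamma\in\cG,\ x\in\DD.
\end{equation}
Taking $x$ to be the proposed limit gives Claims A and B. We then expand the
difference of $U$ at two points near $z^\circ$ in terms of the differences of
$\gamma$ and $e_n$. When both points solve (\ref{fix}), the expansion gives Claim C.
When one is the estimator and the other is $z^\circ$, it reduces Claim D to the
central limit theorem for $U(z^\circ)$ and $e_n(z^\circ)$.

GZH also remark that the limiting covariance matrix of $\hat\gamma$ has a
consistent sandwich estimator, which they do not display. Section 6.6 supplies one.
That section is not needed for the theorem.

\section{Discussion}
The denominator in (\ref{fix}) vanishes near age zero only because the risk set
does. The average weight over the risk set stays between two positive constants,
and stability depends only on this average and on the Nelson-Aalen estimator. For
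this reason the size of the risk set has to be estimated just once, in Lemma
\ref{clt}, at the true parameter.

Several conditions of GZH are not used. These are the power law for $f$ at the
origin, which excludes the log-normal and inverse Gaussian families, the
boundedness of $\lambda_0^\circ$, and the positive probabilities of being at risk at
$\tau$ and of two failures in a family. Of their three integrability conditions on
the risk set we retain only the weakest, Assumption 6, and only for normality. That
condition fails when the probands' ages have a bounded density and
$\lambda_0^\circ$ is bounded away from zero near the origin. Claims A--C can still
be applied to such designs, but we make no assertion about the limiting
distribution there.

\section{Appendix: Asymptotic theory}

\subsection{Assumptions and background}
Let $Y_k(s)$ be the size of $\cR_k(s)$, let $J_k(s)=I(Y_k(s)>0)$, and put
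$\pi(s)=\E Y_1(s)/n$. The phrase ``almost every $s$'' refers to the measure $d\Lo$.
\begin{enumerate}
\setcounter{enumi}{2}
\item For $q\le m+2$, the functions $\phi_q$ and $\partial\phi_q/\partial\theta$ are
finite and continuous in $(h,\theta)$, $h\ge0$. For $q\le m+1$ and $\theta$ near
$\theta^\circ$, so is $\partial^2\phi_q/\partial\theta^2$.
\item $\pi(s)>0$ for almost every $s$.
\item The matrix $D$ of Claim B is invertible.
\item $\int_0^\tau\pi(s)^{-1}d\Lo(s)<\infty$.
\end{enumerate}
Assumption 6, which implies Assumption 4, is the case $r=1$ of Assumption 7 in the
appendix of GZH. Assumptions 3 and 5 state two of their conditions in the form in
which their proof uses them.

As to Assumption 3, GZH list $m+2$ moments and an integrable
$\partial f/\partial\theta$, and leave further regularity in $\theta$ implicit. Their
proofs of Claims B and C, given by reference to Zucker et al.\ (2008), take $U$ to
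be uniformly Lipschitz in $\Lambda_0$, and take the Jacobian of $\hat U$ to be
continuous and uniformly convergent near $\gamma^\circ$. All the integrals in
Assumption 3 occur in $U$ or in these derivatives.

As to Assumption 5, GZH ask that the sample Jacobian be invertible with probability
tending to one. This has to be understood as a condition on the limit. To see why,
write the frailty parameter $\vartheta$ of a regular model as
$\vartheta^\circ+\theta^2$. The sample Jacobian at $\theta^\circ=0$ is block diagonal,
with last entry twice the $\vartheta$-score, and is in general invertible. Yet
$\theta=\pm(\hat\vartheta-\vartheta^\circ)^{1/2}$ give two consistent roots whenever
$\hat\vartheta>\vartheta^\circ$.

By (\ref{inten}), the processes
$$
M_{ij}(t)=N_{ij}(t)-\int_0^{t\wedge T_{ij}}g_{2ij}(s;z^\circ)d\Lo(s)
$$
are orthogonal martingales. The two stages have the same weights at $z^\circ$. Put
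$$
dM_k(s)=\sum_{ij\in\cR_k(s)}dM_{ij}(s),\qquad
S_k(s;z)=\frac1n\sum_{ij\in\cR_k(s)}g_{kij}(s;z).
$$
For predictable $\chi$, Doob's inequality and the variance formula for counting
process martingales (Andersen et al., 1993, Chapter II) give
\begin{equation}\label{doob}
\E\Big\|\int_0^\cdot\chi\,dM_k\Big\|^2\le4n\int_0^\tau\E\{\chi(s)^2S_k(s;z^\circ)\}d\Lo(s).
\end{equation}

We also need $\E U(z^\circ)=0$. Each term of $l^{(1)}$ is the logarithm of one of two
conditional probabilities that sum to one, so its score has mean zero. For
$l^{(2)}$, take $x=x^\circ$ and $\gamma$ near $\gamma^\circ$. Adding up the jumps and
the continuous variation of $t\mapsto\log\phi_{d_i(t)}(H_i(t))$ gives
$$
l^{(2)}=\sum_{i}\sum_{j\ge1}\Big\{\int_0^\tau\log g_{2ij}\,dN_{ij}
-\int_0^{T_{ij}}g_{2ij}\,d\Lo\Big\}.
$$
With $b_{ij}=\partial\log g_{2ij}/\partial\gamma$, which is bounded, the score of
$l^{(2)}$ at $z^\circ$ is therefore the mean-zero variable
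\begin{equation}\label{score}
\sum_i\sum_{j\ge1}\int_0^\tau b_{ij}(s;z^\circ)dM_{ij}(s).
\end{equation}

\subsection{Technical preliminaries}
Below, $C$ denotes a finite constant and $\rho$ a nondecreasing function with
$\rho(0+)=0$. Both may change from line to line, but they are nonrandom and do not
depend on $n$ or $s$. Outer probability is understood where measurability is in
question. Put $\|z\|=\max(|\gamma|,\|x\|)$ and
$$
\cN_\eta=\{z:x\ge0,\ \|z-z^\circ\|\le\eta\}.
$$
Fix $\eta_0>0$ so small that on $\cN_{\eta_0}$ we have $\gamma\in\cG$, the second part
of Assumption 3 applies, and the truncation at $h_{max}$ is inactive. For
$y\in\DD$ define
$$
[y]_{1s}=\sup_{u<s}|y_1(u)|,\qquad [y]_{2s}=\|y_1\|+\sup_{u<s}|y_2(u)|.
$$

Let $a_{nk}(s;z)$ be the average of the weights $g_{kij}(s;z)$ over $\cR_k(s)$, set
equal to 1 if the risk set is empty. Let $V_{nk}$ be the Nelson-Aalen estimator,
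$dV_{nk}=\sum_{ij\in\cR_k}dN_{ij}/Y_k$. Their population versions are
$$
a_k(s;z)=\frac{n\,\E S_k(s;z)}{\E Y_k(s)},\qquad
V_k(t)=\int_0^ta_k(s;z^\circ)d\Lo(s).
$$
These do not depend on $n$, and $a_k$ is defined for almost every $s$. The map in
(\ref{fix}) and its population version are then
\begin{equation}\label{xi}
\Xi_{nk}(z)=\int_0^\cdot\frac{dV_{nk}(s)}{a_{nk}(s;z)},\qquad
\Xi_k(z)=\int_0^\cdot\frac{dV_k(s)}{a_k(s;z)}.
\end{equation}

\begin{lem}\label{smooth}
Let $F(z)$ be any of $g_{kij}(s;z)$, $1/a_{nk}(s;z)$ and $1/a_k(s;z)$.
\begin{enumerate}
\item[(a)] $C^{-1}\le F\le C$ and $|F(\gamma,x)-F(\gamma,x')|\le C[x-x']_{ks}$.
\item[(b)] On each set $\{z:\gamma\in\cG,\ 0\le x\le c\}$, both $F$ and $U$ have a
bound $C$ and a modulus of continuity $\rho$, which may depend on $c$.
\item[(c)] On $\cN_{\eta_0}$, both $F$ and $U$ are differentiable, and their
derivatives have a bound $C$ and a modulus of continuity $\rho$ in operator norm.
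The derivative of $F$ in a direction $(0,y)$ is bounded by $C[y]_{ks}$.
\end{enumerate}
\end{lem}

\pf A weight, or the contribution of one matched set to the score, is a function of
$\gamma$, the covariates, and at most $2m+2$ values or left limits of $x$. Only
finitely many such functions occur, indexed by the family sizes and failure
indicators. They are built from the positive functions $\phi_q$, which satisfy
$\partial\phi_q/\partial h=-\phi_{q+1}$.

If a relative in family $i$ is at risk at $s$, then $d_i(s-)\le m$. For $q\le m$,
Assumption 3 makes $\psi_q$ bounded, bounded away from zero, and Lipschitz on
$[0,h_{max}]$, uniformly in $\theta$. The definition of $X_{il}$ now gives (a) for the
weights, and also the last assertion of (c).

By Assumption 3, all the functions in question are continuous for $x\ge0$, and
continuously differentiable on the range relevant to (c). Only one term needs
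comment. The derivative of the $\beta$-score can contain $\phi_{m+3}(h)$, with
$h=H_i(\tau)$, but only in combination with the factor
$\sum_{j\ge0}e^{\beta^TZ_{ij}}x_2(T_{ij})Z_{ij}=O(h)$. For $h>0$, the function
$\phi_{m+3}$ is continuous in $(h,\theta)$, being minus the $h$-derivative of the
jointly continuous function $\phi_{m+2}$, which is convex in $h$. As $h\to0$,
$$
h\phi_{m+3}(h)\le\phi_{m+2}(0)-\phi_{m+2}(h)\to0
$$
uniformly in $\theta$. So this term is continuous too.

The arguments range over compact subsets of Euclidean space, which gives (b) and (c)
for each weight and each score contribution. These properties are preserved by
averages, by expectations, and by reciprocals of functions bounded away from zero.
\eop

\begin{lem}\label{gron}
Let $V$ be nondecreasing and right-continuous, with $V(0)=0$ and $V(\tau)=v$. Suppose
that $F:\DD\to\DD$ satisfies
$$
|(Fx-Fx')_k(t)|\le\int_0^t[x-x']_{ks}\,dV(s),\qquad k=1,2.
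$$
Then $I-F$ is a bijection, and its inverse has Lipschitz constant at most $e^{3v}$.
\end{lem}

\pf We have $\int_0^tV(s-)^{l-1}dV(s)\le V(t)^l/l$ for $l\ge1$. By iteration, a bounded
function $\varphi\ge0$ with $\varphi(t)\le c+\int_0^t\sup_{u<s}\varphi(u)\,dV(s)$
therefore satisfies $\varphi\le ce^v$. This is Gronwall's inequality. Let
$\epsilon=\|(I-F)x-(I-F)x'\|$. Apply the inequality to $|x_1-x_1'|$ with $c=\epsilon$,
and then to $|x_2-x_2'|$ with $c=\epsilon(1+ve^v)\le\epsilon e^{2v}$. This gives
$\|x-x'\|\le e^{3v}\epsilon$.

To solve $x=y+Fx$, use Picard iteration, first for $x_1$, whose equation does not
involve $x_2$, and then for $x_2$. In each case the $l$th difference of iterates is
$O(v^l/l!)$, so the iterates converge. \eop

\begin{lem}\label{lln}
Let $\chi_n$ be predictable and uniformly bounded, with $\chi_n(s)\CP\chi(s)$ for
almost every $s$, where $\chi$ is nonrandom. Then
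$\|\int_0^\cdot\chi_n\,dV_{nk}-\int_0^\cdot\chi\,dV_k\|\CP0$.
\end{lem}

\pf Write
$$
dV_{nk}=J_k\,a_{nk}(s;z^\circ)\,d\Lo+(Y_k\vee1)^{-1}dM_k.
$$
For almost every $s$, Assumption 4 and the law of large numbers give $Y_k(s)\to\infty$
and $a_{nk}(s;z^\circ)\to a_k(s;z^\circ)$ almost surely. Thus
$\int_0^\tau\E|\chi_nJ_ka_{nk}-\chi a_k|\,d\Lo\to0$ by bounded convergence. By
(\ref{doob}), the expected squared supremum of the martingale part is at most
$C\int_0^\tau\E(Y_k\vee1)^{-1}d\Lo$, which also tends to zero. \eop

Taking $\chi_n=1$ shows that the event
$$
\Omega_n=\{V_{nk}(\tau)\le V_k(\tau)+1,\ k=1,2\}
$$
has probability tending to one. From now on, pathwise bounds are asserted on
$\Omega_n$. By (\ref{xi}), the maps $\Xi_n$ and $\Xi$ inherit the bounds and moduli in
Lemma \ref{smooth}(b,c). As functions of $x$, they satisfy the hypothesis of Lemma
\ref{gron} with $V=C(V_{n1}+V_{n2})$ and $V=C(V_1+V_2)$, respectively, and so do their
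derivatives with respect to $x$. In particular, (\ref{stab}) holds.

Let $A_n$ and $K_n$ be the partial derivatives of $\Xi_n$ at $z^\circ$ with respect to
$\gamma$ and $x$, and let $B_n$ and $L_n$ be those of $U$. Put
$$
R_n=(I-K_n)^{-1},\qquad D_n=B_n+L_nR_nA_n.
$$
Define $A,K,B,L,R$ and $D$ in the same way from $\Xi$ and $\E U$. By Lemmas
\ref{smooth} and \ref{gron}, all these linear maps have norm at most $C$.

\begin{lem}\label{expand}
(a) For each fixed $z$, $\Xi_n(z)\CP\Xi(z)$. For each fixed $y\in\DD$, $R_ny\CP Ry$ and
$L_nR_ny\CP LRy$. Also $R_nA_n\CP RA$ and $D_n\CP D$.

(b) Let $\eta$ be sufficiently small, let $z,z'\in\cN_\eta$, and let $\Delta$ denote the
value at $z$ minus the value at $z'$. Then
\begin{align}
\Delta x&=R_n(A_n\Delta\gamma+\Delta e_n)+r_1,\label{dx}\\
\Delta U&=D_n\Delta\gamma+L_nR_n\Delta e_n+r_2,\label{du}
\end{align}
where $\|r_1\|+|r_2|\le\rho(\eta)(|\Delta\gamma|+\|\Delta e_n\|)$.
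\end{lem}

\pf (a) For fixed $z$, the process $1/a_{nk}(s;z)$ is bounded, adapted and
left-continuous. By the law of large numbers it converges to $1/a_k(s;z)$ for almost
every $s$. The same is true of its derivative at $z^\circ$ in a fixed direction. Lemma
\ref{lln} therefore gives $\Xi_n(z)\CP\Xi(z)$, $A_n\CP A$ and $K_ny\CP Ky$. Hence
$$
R_ny-Ry=R_n(K_n-K)Ry\CP0.
$$
The law of large numbers gives $B_n\CP B$ and $L_ny\CP Ly$. The remaining assertions
follow because pointwise convergence of uniformly bounded linear maps is preserved
under composition.

(b) The mean value theorem on the convex set $\cN_\eta$ gives
$$
\Delta e_n=(I-K_n)\Delta x-A_n\Delta\gamma,\qquad
\Delta U=B_n\Delta\gamma+L_n\Delta x,
$$
up to errors of norm at most $\rho(\eta)\|\Delta z\|$. Apply $R_n$ to the first relation
and substitute the result into the second. This yields (\ref{dx}) and (\ref{du}) with
remainders at most $\rho(\eta)\|\Delta z\|$. Once $\rho(\eta)\le1/2$, equation (\ref{dx})
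itself shows that $\|\Delta z\|\le C(|\Delta\gamma|+\|\Delta e_n\|)$. \eop

\subsection{Consistency}
\noindent{\bf Proof of Claim A:} By Lemma \ref{gron}, the equation $x=\Xi(\gamma,x)$ has
a unique solution $x^*(\gamma)$. By (\ref{xi}), this solution is continuous in $t$, and
$x^*(\gamma^\circ)=x^\circ$. For fixed $\gamma$, (\ref{stab}) and Lemma \ref{expand}(a)
give
$$
\|\hat x(\gamma)-x^*(\gamma)\|\le
C\|\Xi(\gamma,x^*(\gamma))-\Xi_n(\gamma,x^*(\gamma))\|\CP0.
$$
Both $\hat x$ and $x^*$ take values in $[0,C]$, so (\ref{stab}) and Lemma
\ref{smooth}(b) also give
$$
\|\hat x(\gamma)-\hat x(\gamma')\|\le
C\|\Xi_n(\gamma',\hat x(\gamma'))-\Xi_n(\gamma,\hat x(\gamma'))\|
\le\rho(|\gamma-\gamma'|).
$$
The same bound holds for $x^*$. Covering $\cG$ by finitely many small balls shows that
the convergence is uniform. \eop

\noindent{\bf Proof of Claim B:} For fixed $\gamma$, Claim A, Lemma \ref{smooth}(b) and
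the law of large numbers give $\hat U(\gamma)\CP\E U(\gamma,x^*(\gamma))$. Both sides
have a modulus of continuity $\rho$ in $\gamma$, so the convergence is again uniform.
The limit at $\gamma^\circ$ is $\E U(z^\circ)=0$.

Let $\eta>0$ be small. By Claim A there is a closed ball $\mathcal{B}_\eta$ about
$\gamma^\circ$ such that, with probability tending to one,
$(\gamma,\hat x(\gamma))\in\cN_\eta$ for all $\gamma\in\mathcal{B}_\eta$. These points have
residual zero, so (\ref{du}) becomes
\begin{equation}\label{strict}
|\hat U(\gamma)-\hat U(\gamma')-D_n(\gamma-\gamma')|\le\rho(\eta)|\gamma-\gamma'|,
\qquad\gamma,\gamma'\in\mathcal{B}_\eta.
\end{equation}
On this ball $\hat U$ is a finite composition of differentiable maps. By (\ref{strict}),
its Jacobian at $\gamma^\circ$ is within $\rho(\eta)$ of $D_n$. Since $\eta$ is arbitrary,
the Jacobian converges in probability to $D$. \eop

\noindent{\bf Proof of Claim C:} We use the contraction argument that underlies the
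inverse function theorem, and hence Foutz (1977). Fix $\eta$ with
$\|D^{-1}\|\rho(\eta)\le1/4$. With probability tending to one, also
$\|D^{-1}(D_n-D)\|\le1/4$. Then, by (\ref{strict}), the map
$\gamma\mapsto\gamma-D^{-1}\hat U(\gamma)$ has Lipschitz constant at most $1/2$ on
$\mathcal{B}_\eta$. It moves the center by $|D^{-1}\hat U(\gamma^\circ)|=o_P(1)$, so with
probability tending to one it maps the ball into itself. It then has exactly one fixed
point $\hat\gamma$, and
$|\hat\gamma-\gamma^\circ|\le2|D^{-1}\hat U(\gamma^\circ)|\CP0$. \eop

\subsection{The residual at the true parameter}
Write $S_k(s)=S_k(s;z^\circ)$ and $\sigma_k(s)=\E S_k(s)$, so that $\sigma_k\ge\pi/C$.
Define
$$
W_n=-\sqrt n\,e_n(z^\circ),\qquad
\bar W_{nk}=\frac1{\sqrt n}\int_0^\cdot\frac{dM_k}{\sigma_k}.
$$
For a finite grid containing $0$ and $\tau$, let $\Pi y(t)$ be the value of $y$ at the
last grid point not exceeding $t$.

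\begin{lem}\label{clt}
Under Assumption 6, $\|W_n-\bar W_n\|\CP0$, and for every $\epsilon>0$,
\begin{equation}\label{tight}
\lim_{\mathrm{mesh}\to0}\ \limsup_{n\to\infty}\ \Pr(\|W_n-\Pi W_n\|>\epsilon)=0.
\end{equation}
The pair $(\sqrt n\,U(z^\circ),W_n)$ converges weakly to a tight mean-zero Gaussian
limit $(G,W)$.
\end{lem}

\pf The number $X$ of matched sets represented in $\cR_1(s)$ is binomial, with success
probability $p_s\ge\pi(s)/(2m)$, and $Y_k(s)\ge X$. Hence
\begin{equation}\label{binom}
\E(Y_k\vee1)^{-2}\le\E\frac{6}{(X+1)(X+2)}\le\frac{6}{(np_s)^2}\le\frac{C}{(n\pi)^2}.
\end{equation}
From (\ref{fix}),
$$
W_{nk}-\bar W_{nk}=\frac1{\sqrt n}\int_0^\cdot
\Big(\frac{J_k}{S_k}-\frac1{\sigma_k}\Big)dM_k-\sqrt n\int_0^\cdot(1-J_k)\,d\Lo.
$$
Since $\E(1-J_k)\le\E(Y_k\vee1)^{-1}\le C/(n\pi)$, the last term has expected supremum
$O(n^{-1/2})$. By (\ref{doob}), the first term is negligible provided that
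\begin{equation}\label{zeta}
\int_0^\tau\E\zeta_n\,d\Lo\to0,\qquad\mbox{where}\quad
\zeta_n=\Big(\frac{J_k}{S_k}-\frac1{\sigma_k}\Big)^2S_k
\le\frac{J_k}{S_k}+\frac{S_k}{\sigma_k^2}.
\end{equation}
By (\ref{binom}), the $L^2$ norm of $J_k/S_k$ is at most $C/\pi$. For almost every $s$,
therefore, $\zeta_n(s)$ is bounded in $L^2$ and tends to zero almost surely, so that
$\E\zeta_n(s)\to0$. Also $\E\zeta_n\le C/\pi$. Dominated convergence gives (\ref{zeta}).

The martingale $\bar W_{nk}$ is a normalized sum of $n$ i.i.d.\ terms, one for each
matched set. Its increment over a grid cell $[t',t'']$ has variance
$v=\int_{t'}^{t''}d\Lo/\sigma_k<\infty$. As in the classical proof of Donsker's theorem,
we combine a maximal inequality with the central limit theorem. Doob's inequality for
the submartingale $(|\bar W_{nk}(t)-\bar W_{nk}(t')|-\epsilon)^+$ gives
$$
\Pr\Big(\sup_{t'\le t\le t''}|\bar W_{nk}(t)-\bar W_{nk}(t')|>2\epsilon\Big)
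\le\epsilon^{-1}\E(|\bar W_{nk}(t'')-\bar W_{nk}(t')|-\epsilon)^+.
$$
As second moments are bounded, the right side converges to
$\epsilon^{-1}\E(|N(0,v)|-\epsilon)^+\le3v^2/\epsilon^4$. By Assumption 6, the sum of
$v^2$ over the cells tends to zero with the mesh. This proves (\ref{tight}).

Finally, the finite-dimensional distributions of $(\sqrt n\,U(z^\circ),\bar W_n)$ have
mean-zero normal limits by the central limit theorem. Finite-dimensional convergence
together with (\ref{tight}) implies weak convergence in the supremum norm to a tight
limit (van der Vaart, 1998, Theorem 18.14). \eop

\subsection{Asymptotic normality}
\noindent{\bf Proof of Claim D:} Let $\hat z=(\hat\gamma,\hat x(\hat\gamma))$. By Claims A
and C, $\|\hat z-z^\circ\|\CP0$. Apply (\ref{du}) with $z=\hat z$ and $z'=z^\circ$. Here
$\Delta U=-U(z^\circ)$ and $\Delta e_n=W_n/\sqrt n$, so
$$
-\sqrt n\,U(z^\circ)=D_n\sqrt n(\hat\gamma-\gamma^\circ)+L_nR_nW_n
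+o_P(\sqrt n|\hat\gamma-\gamma^\circ|+\|W_n\|).
$$
By Lemma \ref{clt} and Assumption 5, this forces
$\sqrt n(\hat\gamma-\gamma^\circ)=O_P(1)$. The remainder is therefore $o_P(1)$.

Let $E_n$ be either $L_nR_n-LR$ or $R_n-R$. Then
$$
\|E_nW_n\|\le\|E_n\Pi W_n\|+C\|W_n-\Pi W_n\|.
$$
For a fixed grid, $\Pi W_n$ is a linear combination of finitely many fixed elements of
$\DD$, with $O_P(1)$ coefficients. The first term is thus $o_P(1)$ by Lemma
\ref{expand}(a), and (\ref{tight}) gives $E_nW_n\CP0$. Using (\ref{dx}) as well, we obtain
\begin{align*}
\sqrt n(\hat\gamma-\gamma^\circ)&=-D^{-1}\{\sqrt n\,U(z^\circ)+LRW_n\}+o_P(1),\\
\sqrt n\{\hat x(\hat\gamma)-x^\circ\}&=R\{A\sqrt n(\hat\gamma-\gamma^\circ)+W_n\}+o_P(1).
\end{align*}
Up to $o_P(1)$, both are fixed continuous linear functions of the pair in Lemma
\ref{clt}, so they converge jointly to a mean-zero Gaussian limit. The limiting
covariance matrix of $\sqrt n(\hat\gamma-\gamma^\circ)$ is $D^{-1}\Gamma(D^{-1})^T$, where
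$\Gamma=\mathrm{Var}(G+LRW)$. This completes the proof of Theorem 1. \eop

\subsection{A sandwich estimator}
Let $\hat L$, $\hat R$ and $\hat D$ be defined like $L_n$, $R_n$ and $D_n$, with the
derivatives taken at $\hat z$. By Lemmas \ref{smooth}(c) and \ref{gron}, this changes
them by $o_P(1)$ in operator norm. In particular $\hat D\CP D$, and it remains to
estimate $\Gamma$.

Let $u_r$ be the score of the $r$th term of $l^{(1)}$ at $z^\circ$, and put
$$
\xi_{ij}(s)=\big(b_{ij}(s;z^\circ)^T,\ I(T_{i0}<s)/\sigma_1(s),\ 1/\sigma_2(s)\big)^T.
$$
Define $\hat u_r$ and $\hat\xi_{ij}$ by replacing $z^\circ$ with $\hat z$ and $\sigma_k(s)$
with $S_k(s;\hat z)$. For a function $y=(y_0,y_1,y_2)$ partitioned like $\xi_{ij}$, let
$Py=y_0(\tau)+LR(y_1,y_2)$, and define $\hat P$ likewise from $\hat L\hat R$. With
$u^{\otimes2}=uu^T$, set
$$
\hat\Gamma=\frac1n\sum_{r}\hat u_r^{\otimes2}+\frac1n\sum_i\sum_{j\ge1}\delta_{ij}
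\big[\hat P\{\hat\xi_{ij}(T_{ij})I(T_{ij}\le\cdot)\}\big]^{\otimes2}.
$$
We show that $\hat\Gamma\CP\Gamma$, so that $\hat D^{-1}\hat\Gamma(\hat D^{-1})^T$ is
consistent. The first average tends to $\E u_1^{\otimes2}$ by uniform continuity and the
law of large numbers. For the second, introduce the kernels
$$
\hat Q(s,t)=\frac1n\sum_{i}\sum_{j\ge1}\int_0^{s\wedge t}\hat\xi_{ij}^{\otimes2}dN_{ij},
\qquad
Q(s,t)=\frac1n\,\E\sum_{i}\sum_{j\ge1}\int_0^{s\wedge t}\xi_{ij}^{\otimes2}dN_{ij}.
$$

First, $\hat Q\CP Q$ uniformly. With $\xi_{ij}$ in place of $\hat\xi_{ij}$, this follows
from the law of large numbers, monotonicity in $s\wedge t$, and continuity of $Q$. By
the Cauchy-Schwarz inequality, it then suffices that
$n^{-1}\sum_{ij}\int|\hat\xi_{ij}-\xi_{ij}|^2dN_{ij}\CP0$. Replacing $\sigma_k$ by
$S_k(\cdot;z^\circ)$ contributes a term whose expectation is the integral in
(\ref{zeta}). Replacing $z^\circ$ by $\hat z$ changes $b_{ij}$ by $o_P(1)$ and $S_k$ by a
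factor $1+o_P(1)$, uniformly, by Lemma \ref{smooth}.

Next, let $P^{[2]}$ be the linear map that sends a kernel $y(s)y'(t)^T$ to $(Py)(Py')^T$.
Applying $P$ to one argument at a time shows that $P^{[2]}$ is well defined on finite
sums of such kernels, with norm at most $C\|P\|^2$ for the supremum norm. It therefore
extends to their uniform limits, which include all continuous kernels. The second
average in $\hat\Gamma$ equals $\hat P^{[2]}\hat Q$. Since $\|\hat P\|=O_P(1)$ and
$\hat Py\CP Py$ for each $y$, approximating $Q$ by a finite sum gives
$\hat P^{[2]}\hat Q\CP P^{[2]}Q$.

Finally, $Q$ is the covariance kernel of the martingale
$n^{-1/2}\sum_{ij}\int_0^\cdot\xi_{ij}dM_{ij}$. Its first block at $\tau$ is the normalized
score (\ref{score}), its other components are $\bar W_n$, and it is uncorrelated with the
$\cF_0$-measurable $u_r$. Hence $\mathrm{Var}(G+LR\,\Pi W)$ equals $\E u_1^{\otimes2}$ plus
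$P^{[2]}$ applied to the discretized $Q$. Let the mesh tend to zero, using (\ref{tight})
and $\E\|W\|^2<\infty$, which follows from (\ref{doob}). This gives
$\Gamma=\E u_1^{\otimes2}+P^{[2]}Q$, as required. \eop

\section{References}
\begin{description}
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993).
{\em Statistical Models Based on Counting Processes}. New York: Springer.
\item Anselone, P. M. (1971). {\em Collectively Compact Operator Approximation Theory
and Applications to Integral Equations}. Englewood Cliffs: Prentice-Hall.
\item Bagdonavi\v{c}ius, V. and Nikulin, M. (1999). Generalized proportional hazards
model based on modified partial likelihood. {\em Lifetime Data Analysis} {\bf 5},
329-350.
\item Dabrowska, D. M. (2006). Estimation in a class of semiparametric transformation
models. {\em IMS Lecture Notes-Monograph Series} {\bf 49}, 131-169.
\item Foutz, R. V. (1977). On the unique consistent solution to the likelihood
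equations. {\em Journal of the American Statistical Association} {\bf 72}, 147-148.
\item Gorfine, M., Zucker, D. M. and Hsu, L. (2007). Case-control survival analysis with
a general semiparametric shared frailty model - a pseudo full likelihood approach.
arXiv:math/0703300. Published version (2009): {\em Annals of Statistics} {\bf 37},
1489-1517.
\item Hsu, L., Chen, L., Gorfine, M. and Malone, K. (2004). Semiparametric estimation of
marginal hazard function from case-control family studies. {\em Biometrics} {\bf 60},
936-944.
\item Keiding, N. and Gill, R. D. (1990). Random truncation models and Markov processes.
{\em Annals of Statistics} {\bf 18}, 582-602.
\item Lax, P. D. and Richtmyer, R. D. (1956). Survey of the stability of linear finite
difference equations. {\em Communications on Pure and Applied Mathematics} {\bf 9},
267-293.
\item Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model.
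{\em Annals of Statistics} {\bf 26}, 183-214.
\item Prentice, R. L. and Breslow, N. E. (1978). Retrospective studies and failure time
models. {\em Biometrika} {\bf 65}, 153-158.
\item Shih, J. H. and Chatterjee, N. (2002). Analysis of survival data from case-control
family studies. {\em Biometrics} {\bf 58}, 502-509.
\item van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge: Cambridge
University Press.
\item Zucker, D. M. (2005). A pseudo-partial likelihood method for semiparametric survival
regression with covariate errors. {\em Journal of the American Statistical Association}
{\bf 100}, 1264-1277.
\item Zucker, D. M., Gorfine, M. and Hsu, L. (2008). Pseudo-full likelihood estimation for
prospective survival analysis with a general semiparametric shared frailty model:
asymptotic theory. {\em Journal of Statistical Planning and Inference} {\bf 138},
1998-2016. arXiv:math/0602253.
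\end{description}

\end{document}
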